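# The Limits of Hessian-Stable Smoothing for Distributionally Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manoj and Patel solve group distributionally robust least squares with $m$ groups and $d$ parameters in $\widetilde O(\min\{d,m\}^{1/3}\varepsilon^{-2/3})$ linear-system-solves. They replace the loss by a surrogate with a locally stable Hessian, fix a Euclidean geometry, and accelerate. We determine the best guarantee this method can give when the surrogate, the geometry and the regularization are all chosen optimally. For group losses, neither their robust exponent nor their interpolating exponent can be improved. The matrix version of the problem behaves differently. The largest radius of Hessian stability among all convex $\varepsilon$-approximations of the spectral norm is $\Theta(\varepsilon/\sqrt m)$, against $\Theta(\varepsilon/\log m)$ for the worst-group loss. The best guarantee becomes $\widetilde\Theta(\min\{d^{1/3}\varepsilon^{-2/3},\,m^{2/5}\varepsilon^{-4/5}\})$. For $p>2$, Schatten-$p$ losses share the group exponent exactly when $p\le4$.

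## 1 Introduction

Suppose one linear model $x\in\mathbb R^d$ must serve $m$ groups. Write the residual $A_ix-b_i$ of group $i$ as the column $y_i$ of a matrix $Y\in\mathbb R^{n\times m}$, padded with zeros so that $n\ge m$. As $x$ varies, $Y$ ranges over an affine space $\mathcal L$ of dimension at most $d$. We want to minimize one of the norms
$$\|Y\|_{\mathcal G_p}=\Big(\sum_i\|y_i\|_2^p\Big)^{1/p},\qquad \|Y\|_{\mathcal S_p}=\Big(\sum_i\sigma_i(Y)^p\Big)^{1/p}$$
over $\mathcal L$, where the $\sigma_i$ are the singular values.

The norm $\mathcal G_\infty$ is the worst-group loss, and $\mathcal G_p$ interpolates between it and the average loss. The spectral norm $\mathcal S_\infty$ guards against every unit combination of the $m$ residuals. The Schatten problems contain the group problems with the same $d$ and $m$, since placing the residuals on disjoint rows makes the two norms equal.

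Manoj and Patel [MP26] minimize $\mathcal G_\infty$ with $\widetilde O(\min\{d,m\}^{1/3}\varepsilon^{-2/3})$ linear-system-solves. For fixed $p$, they minimize $\mathcal G_p$ with $\widetilde O(\min\{d,m\}^{(p-2)/(3p-2)})$ solves. Both results rest on Hessian stability [KSJ18, CJJ+20].

**Definition 1.1 (Hessian stability).** Let $r>0$ and $c\ge1$. A convex $C^2$ function $g$ is *$(r,c)$-stable* on a convex set $K$ in a norm $\|\cdot\|$ if $\nabla^2g(Y)\preceq c\,\nabla^2g(Y')$ whenever $Y,Y'\in K$ and $\|Y-Y'\|\le r$.

Their analysis suggests three routes to stronger results.

**A better surrogate.** They use one softmax of smoothed Euclidean norms for $p=\infty$, and a separate argument for finite $p$. Another surrogate might be stable on larger balls.

**A better geometry or regularizer.** Block Lewis weights are chosen to make the distortion small. A geometry tuned together with the surrogate might do better.

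**A larger class of losses.** The matrix softmax is as smooth as the ordinary softmax, and it is quasi-self-concordant in the sense of [MP26]. So one might expect the method to handle $\mathcal S_\infty$ at the same rate.

We give tight bounds for all three routes.

### 1.1 Our Results

For a norm on $\mathbb R^{n\times m}$, consider the convex $C^2$ functions that are everywhere within $\varepsilon$ of it. Let $\mathsf{rad}$ be the supremum of the $r$ for which one of them is $(r,e)$-stable in that norm. Throughout, $d$ and $m$ are sufficiently large.

**Theorem 1 (Optimal stability radii).** *Fix $p_0>2$.*

*(a) We have $\mathsf{rad}(\mathcal G_\infty)=\Theta(\varepsilon/\log m)$. For $p_0\le p\le\log m$, we have $\mathsf{rad}(\mathcal G_p)=\Theta(\varepsilon/(p\,m^{1/p}))$, with constants depending only on $p_0$.*

*(b) We have $\mathsf{rad}(\mathcal S_\infty)=\Theta(\varepsilon/\sqrt m)$.*

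*(c) Let $\|\cdot\|$ be any norm on $\mathbb R^{m\times m}$ that depends only on the singular values. If $\Delta=\sqrt m\,\|E_{11}\|/\|I\|$ is at least $70$, then $\mathsf{rad}\le420\,\varepsilon/\Delta$.*

For $p=2$, the function $\sqrt{\varepsilon^2+\|Y\|_F^2}$ has radius $\Omega(\varepsilon)$. So the average and worst-group losses can be smoothed almost for free, while every fixed interpolant loses a power of $m$.

A small radius does not by itself rule out a fast method, because regularization or a different geometry might compensate. We therefore optimize over these too. As in [MP26], let $F=\|\cdot\|^p$ for finite $p$ and $F=\|\cdot\|$ for $p=\infty$, and scale the instance so that $\min_{\mathcal L}F=1$. Put $K=\{Y\in\mathcal L:F(Y)\le2\}$.

**Definition 1.2 (Schemes).** An *$\varepsilon$-scheme* for an instance consists of:

1. a convex $C^2$ function $f$ with $|f-F|\le\varepsilon$ on $K$;
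2. a Euclidean norm $\|\cdot\|_M$ on the directions of $\mathcal L$ in which $K$ has diameter at most $1$;
3. numbers $\lambda\ge0$, $r>0$ and $c\ge1$ such that $f+\frac\lambda2\|\cdot-Y_0\|_M^2$ is $(r,c)$-stable on $K$ in $\|\cdot\|_M$. The center $Y_0\in\mathcal L$ is immaterial.

Its *cost* is
$$T=c\,\big(1+\sqrt{\lambda/\varepsilon}+r^{-2/3}\big).$$
Let $\mathsf T$ be the supremum, over instances of dimension at most $d$, of the infimum of the cost over $\varepsilon$-schemes.

**Remark 1.3 (What the cost measures).** Up to logarithms, $N$ steps of ball acceleration use balls of radius $N^{-3/2}$ and allow regularization $\varepsilon N^2$ [CJJ+20, Theorem 6; CJJ+23]. Each step takes $\widetilde O(c)$ linear-system-solves [CJJ+20, Theorem 9]. So $T$ is the solve count that this analysis certifies. A scheme may depend arbitrarily on the instance, and we do not charge for finding it. Our lower bounds concern this method. They are not lower bounds for all algorithms.

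**Theorem 2 (Robust losses).** *Let $0<\varepsilon\le1/20$ and $D=\min\{d,m\}$.*

*(a) For the worst-group loss,*
$$\Omega\Big(\big(\sqrt D\,\log D/\varepsilon\big)^{2/3}\Big)\le\mathsf T(\mathcal G_\infty)\le O\Big(\big(\sqrt D\,\log m/\varepsilon\big)^{2/3}\Big).$$

*(b) For the spectral norm and $d\le m^2$,*
$$\mathsf T(\mathcal S_\infty)=\widetilde\Theta\Big(\min\big\{d^{1/3}\varepsilon^{-2/3},\ m^{2/5}\varepsilon^{-4/5}\big\}\Big).$$
*Only the upper bound hides a $\operatorname{polylog}(n/\varepsilon)$ factor.*

By part (a), the surrogate and geometry of [MP26] are optimal up to a constant factor whenever $m\le d^{O(1)}$. By part (b), the $d^{1/3}$ half of their bound extends to matrices, while the $m^{1/3}$ half does not.

**Theorem 3 (Interpolating losses).** *Fix $2<p<\infty$ and $0<\varepsilon\le1/20$. Then*
$$\mathsf T(\mathcal G_p)=\Theta\big(\min\{d,m\}^{\frac{p-2}{3p-2}}\big).$$
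*For $d=m^2$,*
$$\mathsf T(\mathcal S_p)=\begin{cases}\Theta\big(m^{\frac{p-2}{3p-2}}\big)&\text{if }p\le4,\\ \Theta\big(m^{\frac{2(p-2)}{5p}}\big)&\text{if }p\ge4.\end{cases}$$

| Range of $p$ | Group loss | Schatten loss |
|---|---|---|
| $2<p\le4$ | $m^{(p-2)/(3p-2)}$ | $m^{(p-2)/(3p-2)}$ |
| $4<p<\infty$ | $m^{(p-2)/(3p-2)}$ | $m^{2(p-2)/(5p)}$ |
| $p=\infty$ | $m^{1/3}\varepsilon^{-2/3}$ | $m^{2/5}\varepsilon^{-4/5}$ |

*Table 1: Optimal costs for $d=m^2$, ignoring logarithms. Here $\varepsilon$ is constant for finite $p$, and $\varepsilon\ge m^{-2}$ in the last row. The middle column matches the rates of [MP26].*

**Remark 1.4 (Two notions of quasi-self-concordance).** Definition 2.1 of [MP26] bounds third derivatives along lines:
$$|\nabla^3f[H,H,H]|\le\nu\|H\|\,\nabla^2f[H,H].\tag{1}$$
That paper then obtains $(1/\nu,e)$-stability from [CJJ+20, Lemma 11], whose hypothesis is
$$|\nabla^3f[U,U,H]|\le\nu\|H\|\,\nabla^2f[U,U].\tag{2}$$
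These conditions are far apart. For $n=m$, the matrix softmax satisfies (1) with $\nu=O(\log m/\varepsilon)$, by Lemma 4.3. By Theorem 1(b), every $\varepsilon$-approximation of the same norm needs $\nu=\Omega(\sqrt m/\varepsilon)$ in (2). Lemma 4.1 proves (2) for the surrogate of [MP26], which repairs this step of their proof.

### 1.2 Prior Results, Connections, and Open Problems

**Lower bounds for smoothing.** The closest work is that of Samakhoana and Grimmer [SG25]. Sharpening earlier bounds, they show that softmax is optimal up to a small constant among approximations of the maximum with a Lipschitz gradient. The $p=\infty$ case of Theorem 1(a) is essentially a consequence of such bounds. For Lipschitz gradients, however, the maximum and the largest eigenvalue have the same answer $\Theta(\log m)$. Those bounds therefore cannot give the polynomial losses in Theorem 1.

**Acceleration.** Bullins and Peng [BP19] obtained an $\varepsilon^{-4/5}$ rate for $\ell_\infty$ regression from fourth-order smoothness. Carmon et al. [CJJ+20] improved it to $\varepsilon^{-2/3}$ using Hessian stability. Theorem 2(b) shows that, for large $d$, no choice of surrogate gives the same improvement for the spectral norm. Matching lower bounds are known for black-box ball and proximal oracles [CJJ+20, ABJS24]. They take the radius or the regularizer as given, whereas we bound the radius that can be achieved. The rates of [MP26] generalize those of [JLS22] for $\ell_p$ regression.

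**Tools from elsewhere.** Lemma 3.1 uses Lindeberg's replacement argument. Averaging a surrogate over symmetries also appears in [SG25], and identity (3) below is of the kind studied in [LS01]. Our upper bounds use known surrogates. These are the one in [MP26], the resolvent potential of [BSS12, ALO15], the matrix softmax, and Gaussian convolution [BJL+19, JST24]. An inequality of type (1) for the matrix softmax appears in [LC19]. Combining convexity with a fourth-derivative bound follows Nesterov [Nes21].

**Open problems.** We do not determine the logarithmic factors in Theorem 2(b), or the dependence on $d<m^2$ for Schatten norms with finite $p$. Our bounds also do not cover methods that change the geometry during the run.

### 1.3 Paper Outline

Section 2 explains the proofs. Section 3 proves two comparison inequalities, and Section 4 analyzes the surrogates. Sections 5, 6 and 7 prove Theorems 1, 2 and 3.

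## 2 Technical Overview

**Notation.** We write $\nabla^2g[U]$ for $\nabla^2g[U,U]$, and $E_{ij}$ for the matrix units. The dilation of $Y$ is
$$\widetilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(Y)$. A function that is $C^2$ on a closed set is $C^2$ on a neighborhood of it. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend at most on $p$.

### 2.1 Spikes and Flat Points

For $p>2$, our norms distinguish a few entries of size $a$ from many entries of size $b\ll a$. A stable function has trouble doing this, because it is nearly quadratic at scale $r$.

For vectors, curvature can change by a factor $e^{O(a/r)}$ between $0$ and $a$. We show that, on average, one spike is worth at most $e^{O(a/r)}(a/b)^2$ small entries. Softmax makes full use of this exponential allowance.

### 2.2 Rotations Remove the Exponential

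A function of the singular values has curvature about $1/a$ in the direction that rotates a spike of size $a$. Stability permits a rotation by the angle $r/a$. That rotation passes a fraction $(r/a)^2$ of this curvature to a small singular value, however far below the spike it lies. As a result, a spike is worth only $O((a/r)^2(a/b)^2)$ small singular values. Taking $a,b\asymp\varepsilon$ gives $r\lesssim\varepsilon/\sqrt m$.

### 2.3 Arbitrary Geometries and Regularizers

A greedy argument finds a subspace on which a given geometry is dominated by a small multiple of the nuclear norm $\mathcal S_1$. Our comparison inequalities need stability only in that norm. We apply them in the smallest dimension $k$ where they take effect. Either $k$ exceeds the available dimension, or the regularizer is large on a $k$-dimensional flat point. These two cases produce the two terms in Theorem 2(b).

## 3 Comparison Inequalities for Stable Functions

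### 3.1 Vectors

**Lemma 3.1.** *Let $0<b\le a$ and $\Gamma\ge1$. Let $j,k$ be positive integers with $kb^2\ge\Gamma ja^2$. Let $B$ be the set of points of $[-a,a]^k$ with at most $j$ coordinates outside $[-b,b]$. Suppose $g$ is $C^2$ on $B$, and that*
$$0\le\partial_{ii}g(x)\le\Gamma\,\partial_{ii}g(x')$$
*whenever $x,x'\in B$ agree outside coordinate $i$.*

*Let $\eta$ be uniform on $\{\pm b\}^k$. There is a random $\xi\in\{0,\pm a\}^k$ with $\mathbb Eg(\xi)\le\mathbb Eg(\eta)$. It has at most $j$ nonzero entries, and exactly $j$ with probability at least $1/2$.*

*Proof of Lemma 3.1.* Independently of $\eta$, draw $k$ independent entries. Each equals $a$ or $-a$ with probability $j/(2k)$ apiece, and is $0$ otherwise. Form $\xi$ by keeping only the first $j$ nonzero entries. A binomial variable with integer mean has that mean as a median [KB80], which gives the probability claim.

Replace $\eta_i$ by $\xi_i$ for $i=1,\dots,k$ in turn. At step $i$, condition on $\xi_1,\dots,\xi_{i-1},\eta_{i+1},\dots,\eta_k$, and let $u$ be $g$ as a function of coordinate $i$.

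If $j$ nonzero entries have already been placed, then $\xi_i=0$, and $u(0)\le\mathbb Eu(\eta_i)$ by convexity. Otherwise the whole segment $[-a,a]$ lies in $B$. With $\kappa=\min_{[-a,a]}u''$, Taylor's theorem gives
$$\mathbb Eu(\xi_i)\le u(0)+\frac{\Gamma\kappa}2\cdot\frac{ja^2}k\le u(0)+\frac{\kappa b^2}2\le\mathbb Eu(\eta_i).$$
So no replacement increases the expectation. ∎

### 3.2 Matrices

The next lemma is our main tool.

**Lemma 3.2.** *Let $0<b,r\le a$, and suppose that*
$$(k-1)\,b^2r^2\ge80\,c^2a^4.$$
*Let $K\subset\mathbb R^{k\times k}$ be a convex body that contains $\operatorname{diag}(a,b,\dots,b)$ and is invariant under left and right orthogonal multiplication. Let $g$ be $(r,c)$-stable on $K$ in $\mathcal S_1$. Then, for independent Haar orthogonal matrices $P,Q$,*
$$\mathbb E\,g\big(aPE_{11}Q\big)\le\mathbb E\,g\big(bP(I-E_{11})Q\big).$$

*Proof of Lemma 3.2.* Replacing $g(X)$ by $\mathbb Eg(PXQ)$ preserves convexity and stability. So we may assume that $g$ is invariant.

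Fix $j\ge2$, and fix all diagonal entries other than entries $1$ and $j$ at values in $[0,b]$. Let $X$ be the diagonal matrix whose entries $1$ and $j$ are $s$ and $t$, and put $G(s,t)=g(X)$. The function $G$ is convex and even in each variable. So $G_s,G_t\ge0$ on $[0,a]\times[0,b]$, and $G_t(s,0)=0$. We work on this rectangle. Define
$$J=E_{j1}-E_{1j},\qquad w(s,t)=\tfrac12\nabla^2g(X)[J].$$

**The rotational curvature bounds the slope in $s$.** Invariance gives $\nabla g(PXQ)=P\nabla g(X)Q$. Taking $P=Q$ to be diagonal sign matrices shows that $\nabla g(X)$ is diagonal. Next take $P=Q=e^{\theta J}$ and differentiate at $\theta=0$. Since $JX+XJ=(s+t)J$, we obtain
$$(s+t)\,\nabla^2g(X)\,J=(G_s+G_t)\,J.\tag{3}$$
So $J$ is an eigenvector of the positive semidefinite operator $\nabla^2g(X)$, with eigenvalue $w$. At $s=t=0$ this holds by continuity. It follows that
$$G_s\le2aw,\qquad\nabla^2g(X)[U]\ge\tfrac12w\,\langle U,J\rangle^2\quad\text{for all }U.\tag{4}$$

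**The rotational curvature forces curvature in $t$.** Put $R=e^{\theta J}$ with $\theta=r/(2a)\le1/2$. Then $RX\in K$ and $\|RX-X\|_{\mathcal S_1}\le\theta(s+t)\le r$. Stability, invariance and (4) give
$$c\,G_{tt}\ge\nabla^2g(RX)[E_{jj}]=\nabla^2g(X)[R^\top E_{jj}]\ge\tfrac12w\sin^2\theta.$$
Since $\sin\theta\ge0.95\,\theta$, we get
$$G_{tt}\ge\gamma w,\qquad\text{where }\gamma=\frac{r^2}{10ca^2}.\tag{5}$$

**Trading height for one more singular value.** Let $h=a/(k-1)$. The hypothesis gives $h\le r$ and $2ach\le\gamma b^2/4$. We claim that
$$G(s+h,0)\le G(s,b)\qquad\text{for }0\le s\le a-h.\tag{6}$$
Let $t_*$ minimize $w(s,\cdot)$ on $[0,b/2]$, with minimum value $w_*$. Stability gives $w(s',t_*)\le cw_*$ for $s'\in[s,s+h]$. By monotonicity and (4),
$$G(s+h,0)\le G(s+h,t_*)\le G(s,t_*)+2ach\,w_*.$$
Integrating (5) gives $G_t(s,b/2)\ge\gamma w_*b/2$. By convexity and monotonicity,
$$G(s,b)\ge G(s,b/2)+\tfrac b2\,G_t(s,b/2)\ge G(s,t_*)+\tfrac14\gamma b^2w_*.$$
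Together these prove (6).

Starting from $aE_{11}$, apply (6) for $j=2,\dots,k$. Each step lowers the first entry by $h$, raises entry $j$ from $0$ to $b$, and does not decrease $g$. The process ends at $b(I-E_{11})$. ∎

## 4 Surrogates and their Stability

Integrating (2) along a segment shows that it implies $(1/\nu,e)$-stability.

### 4.1 Group Norms

Let $h_i=\sqrt{\delta^2+\|y_i\|_2^2}$, and define
$$f_\infty=\beta\log\sum_ie^{(h_i-\delta)/\beta},\qquad f_p=\Big(\sum_ih_i^p\Big)^{1/p}\quad(2\le p<\infty).$$
The first function is the surrogate of [MP26], and it is within $\beta\log m+\delta$ of $\mathcal G_\infty$. The second is within $\delta m^{1/p}$ of $\mathcal G_p$.

**Lemma 4.1.** *Both functions satisfy (2) in the norm $\mathcal G_\infty$ with $\nu=8\omega$. Here $\omega=1/\beta+1/\delta$ for $f_\infty$, and $\omega=p/\delta$ for $f_p$.*

*Proof of Lemma 4.1.* Let a dot denote differentiation along $H$, where $\|H\|_{\mathcal G_\infty}\le1$. Consider corresponding columns $y,u,v$ of $Y,U,H$, and drop the index $i$. Then
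$$\kappa:=\nabla^2h[u]=\frac{\|u\|_2^2-\langle\nabla h,u\rangle^2}h\ge\frac{\delta^2\|u\|_2^2}{h^3}.$$
Cauchy–Schwarz gives $|\nabla^2h[u,v]|\le\sqrt{\kappa/h}$. Since $|\dot h|\le1$ and $|\langle\nabla h,u\rangle|\le\|u\|_2$,
$$|\dot\kappa|=\frac{|2\langle\nabla h,u\rangle\nabla^2h[u,v]+\dot h\kappa|}h\le\frac{3\kappa}\delta.$$

The chain rule gives $\nabla^2f[U]=\Lambda\,(\alpha\operatorname{Var}_\pi Z+\mathbb E_\pi B)$, where $\pi$ is a probability vector and the terms are as follows.

| | $\Lambda$ | $\alpha$ | $\pi_i\propto$ | $Z_i$ | $B_i$ |
|---|---|---|---|---|---|
| $f_\infty$ | $1$ | $1/\beta$ | $e^{h_i/\beta}$ | $\langle y_i,u_i\rangle/h_i$ | $\kappa_i$ |
| $f_p$ | $f_p$ | $p-1$ | $h_i^p$ | $\langle y_i,u_i\rangle/h_i^2$ | $\kappa_i/h_i$ |

In the first row, $\dot Z_i^2\le B_i/\delta$. In the second, $\dot Z_i=u_i^\top(I-2y_iy_i^\top/h_i^2)v_i/h_i^2$, so $\dot Z_i^2\le\|u_i\|_2^2/h_i^4\le B_i/\delta^2$. Hence, in both cases,
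$$|\dot\Lambda|\le\omega\Lambda,\quad|\dot\pi_i|\le2\omega\pi_i,\quad|\dot B_i|\le4\omega B_i,\quad\alpha\dot Z_i^2\le\omega^2B_i.$$

The derivative of $\mathbb E_\pi B$ is therefore at most $6\omega\,\mathbb E_\pi B$ in absolute value. Using $\operatorname{Var}_\pi Z=\frac12\sum_{i,j}\pi_i\pi_j(Z_i-Z_j)^2$, the derivative of $\alpha\operatorname{Var}_\pi Z$ has absolute value at most
$$4\omega\alpha\operatorname{Var}_\pi Z+2\alpha\sqrt{\operatorname{Var}_\pi Z\cdot\mathbb E_\pi\dot Z^2}\le5\omega\alpha\operatorname{Var}_\pi Z+\omega\,\mathbb E_\pi B.$$
Adding these bounds and the contribution of $\dot\Lambda$ gives the constant $8\omega$. ∎

### 4.2 The Spectral Norm

**Lemma 4.2.** *Some convex function within $\varepsilon$ of $\mathcal S_\infty$ is $(\varepsilon/(24\sqrt m),e)$-stable in $\mathcal S_\infty$.*

*Proof of Lemma 4.2.* First let $n=3m$. Put $\delta=\varepsilon/(4\sqrt m)$ and
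$$f(Y)=\min_{z>\|Y\|_{\mathcal S_\infty}}\Big\{z+\delta^2\operatorname{tr}(zI-\widetilde Y)^{-1}\Big\}.$$
The expression in braces is jointly convex, with positive second derivative in $z$. So $f$ is convex and smooth. The choice $z=\|Y\|_{\mathcal S_\infty}+2\delta\sqrt m$ shows that $0\le f-\|\cdot\|_{\mathcal S_\infty}\le\varepsilon$.

At the minimizer, $Z=zI-\widetilde Y$ satisfies $\delta^2\operatorname{tr}Z^{-2}=1$, so $Z\succeq\delta I$. The Hessian of a partial minimum is a Schur complement, which gives
$$\nabla^2f(Y)[U]=2\delta^2\min_{t\in\mathbb R}\big\|Z^{-1/2}(tI-\widetilde U)Z^{-1}\big\|_F^2.$$

Let $\|Y-Y'\|_{\mathcal S_\infty}\le r$. By Weyl's inequality and the equation $\delta^2\operatorname{tr}Z^{-2}=1$, the two minimizers differ by at most $r$. Thus $\|Z-Z'\|_{\mathcal S_\infty}\le2r$. Both $\|ZZ'^{-1}\|_{\mathcal S_\infty}$ and $\|Z'^{-1/2}Z^{1/2}\|_{\mathcal S_\infty}^2$ are then at most $1+2r/\delta$. Hence
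$$\nabla^2f(Y')\preceq(1+2r/\delta)^3\,\nabla^2f(Y),$$
and $r=\delta/6$ gives the claim.

For other $n$, replace the trace by $2z\operatorname{tr}(z^2I-Y^\top Y)^{-1}+2m/z$, which equals it when $n=3m$. The resulting function depends only on $Y^\top Y$. The columns of $Y,Y',U$ span at most $3m$ dimensions, so each required inequality reduces to the case $n=3m$. ∎

**Lemma 4.3.** *The function $f(Y)=\beta\log\operatorname{tr}\exp(\widetilde Y/\beta)$ is convex and within $\beta\log(n+m)$ of $\mathcal S_\infty$. It satisfies (1) in $\mathcal S_\infty$ with $\nu=2/\beta$. Moreover,*
$$\nabla^2f(Y+H)[U]\le2\nabla^2f(Y)[U]+O(\beta^{-3})\,\|H\|_F^2\|U\|_F^2.$$

*Proof of Lemma 4.3.* The approximation bound is immediate. Stahl's theorem [Sta13] says that for symmetric $A,B$,
$$\operatorname{tr}e^{A+tB}=\int e^{ts}\,d\pi(s),$$
where $\pi$ is a nonnegative measure on the convex hull of the spectrum of $B$. So the $k$th derivative of $f$ along $H$ is $\beta^{1-k}$ times the $k$th cumulant of a random variable bounded by $\|H\|_{\mathcal S_\infty}$.

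This gives convexity, inequality (1), and $|\nabla^4f[H,H,H,H]|\lesssim\beta^{-3}\|H\|_F^4$. By polarization and Taylor's theorem,
$$\nabla^2f(Y+H)[U]+\nabla^2f(Y-H)[U]-2\nabla^2f(Y)[U]\lesssim\beta^{-3}\|H\|_F^2\|U\|_F^2.$$
The second term is nonnegative and can be dropped. ∎

### 4.3 From Hessian Bounds to Schemes

A Euclidean norm $|\cdot|$ on the directions of $\mathcal L$ has *distortion* $\Delta$ if $\|\cdot\|\le|\cdot|\le\Delta\|\cdot\|$ there. For both families, the Frobenius norm has distortion $m^{1/2-1/p}$. For $\mathcal G_p$, block Lewis weights give distortion $(2d+2)^{1/2-1/p}$ [MO25; MP26, Section 2.3]. Since $K$ has diameter at most $4$ in $\|\cdot\|$, the norm $\|\cdot\|_M=|\cdot|/(4\Delta)$ is admissible in Definition 1.2.

**Lemma 4.4.** *Let $|\cdot|$ have distortion $\Delta$, and let $f$ be convex and within $\varepsilon$ of $F$ on $K$. Suppose that, for some $C\ge2$ and $s>2$,*
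$$\nabla^2f(Y')[U]\le C\,\nabla^2f(Y)[U]+L\,|Y-Y'|^{s-2}|U|^2\qquad(Y,Y'\in K).$$
*Then there is a scheme of cost $O\big(C+C(L\Delta^s/\varepsilon)^{2/(3s-2)}\big)$.*

*Proof of Lemma 4.4.* For any $\rho>0$, adding $L\rho^{s-2}|U|^2$ to the Hessian makes it $(\rho,C)$-stable in $|\cdot|$. This gives a scheme with $r=\rho/(4\Delta)$ and $\lambda=16\Delta^2L\rho^{s-2}$. Choose $\rho$ so that $\Delta\sqrt{L\rho^{s-2}/\varepsilon}=(\Delta/\rho)^{2/3}$. ∎

## 5 The Optimal Stability Radius

*Proof of Theorem 1.* Lemma 4.2 attains the radius in (b). Lemma 4.1 attains the radii in (a), with $\beta=\varepsilon/(2\log m)$ and $\delta=\varepsilon/2$ for $p=\infty$, and with $\delta=\varepsilon m^{-1/p}$ otherwise. For the converse, let $f$ be $(r,e)$-stable and within $\varepsilon$ of the norm.

**Part (a).** Restrict $f$ to diagonal matrices, where the norm is the $\ell_p$ norm. Put $L=16^{p_0/(p_0-2)}$ and
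$$s=\big\lfloor\min\{p,\tfrac12\log m\}\big\rfloor,\quad a=\frac{sr}2,\quad b=\frac aL,\quad\Gamma=e^s,\quad j=\Big\lfloor\frac m{\Gamma L^2}\Big\rfloor.$$
A segment of length $2a$ splits into $s$ pieces of length $r$, so Lemma 3.1 applies with $k=m$. It gives
$$\tfrac12aj^{1/p}-\varepsilon\le bm^{1/p}+\varepsilon.$$
For $m\ge L^4$ we have $j\ge m/(2\Gamma L^2)$. Also $(2\Gamma)^{1/p}<4$ and $L^{1-2/p}\ge16$. Hence $\frac12aj^{1/p}\ge2bm^{1/p}$. It follows that $bm^{1/p}\le2\varepsilon$, that is,
$$r\le\frac{4L\varepsilon}{s\,m^{1/p}}.$$
This proves (a), including the case $p=\infty$.

**Parts (b) and (c).** The ratio $\mathsf{rad}/\varepsilon$ does not change when the norm is rescaled, so assume $\|E_{11}\|=1$. Then $\|\cdot\|\le\|\cdot\|_{\mathcal S_1}$, so $f$ is $(r,e)$-stable in $\mathcal S_1$.

Take $a=6\varepsilon$ and $b=3\varepsilon/\|I\|$. The left side of the conclusion of Lemma 3.2 is at least $5\varepsilon$, and the right side is at most $4\varepsilon$. So its hypothesis must fail for $k=m$ and radius $\min\{r,a\}$. This gives
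$$\min\{r,a\}<\frac{\sqrt{80}\,e\,a^2}{b\sqrt{m-1}}<\frac{70a}\Delta.$$
Since $\Delta\ge70$, the minimum is $r$, which proves (c). Restricting $\mathcal S_\infty$ to an $m\times m$ block gives (b). ∎

## 6 The Optimal Cost for Robust Losses

### 6.1 Hard Instances and their Geometry

This subsection applies to all $2<p\le\infty$. Let $q$ divide $\ell$, with $2\ell\le m$. Let $X$ range over the block-diagonal $\ell\times\ell$ matrices with $q\times q$ blocks, a space of dimension $\ell q$. For group norms we take $q=1$. The residual, padded with zeros, is
$$Y=\begin{cases}\operatorname{diag}(1,X)&\text{for }p<\infty,\\ \operatorname{diag}(I+X,I-X)&\text{for }\mathcal G_\infty,\\ I+\widetilde X&\text{for }\mathcal S_\infty.\end{cases}$$
Then $F=1+\|X\|_{\mathcal S_p}^p$ for finite $p$, and $F=1+\|X\|_{\mathcal S_\infty}$ otherwise. In the variable $X$, the set $K$ is the unit ball of $\mathcal S_p$.

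Fix a scheme of cost $T$, and put
$$g=f+\tfrac\lambda2\|X\|_M^2,\qquad\Delta=\ell^{1/2-1/p},\qquad\rho=r\Delta,\qquad\mu=\lambda/\Delta^2.$$
The definition of the cost gives
$$c\le T,\qquad c\,(\Delta/\rho)^{2/3}\le T,\qquad\mu\le\frac{\varepsilon T^2}{c^2\Delta^2}.\tag{7}$$

**Lemma 6.1.** *The bound $\|X\|_M\le\|X\|_{\mathcal S_1}/\Delta$ holds on each of the following subspaces:*

1. *for any $k\le\ell/2$, the span of some $k$ diagonal matrix units;*
2. *for any $k\le q/2$, some space $\{PZQ^\top:Z\in\mathbb R^{k\times k}\}$ inside one block, where $P$ and $Q$ have orthonormal columns.*

*Proof of Lemma 6.1.* The diameter condition gives $\|X\|_M\le\frac12\|X\|_{\mathcal S_p}$. For unit vectors $u,v$ supported on the same block, call $uv^\top$ *heavy* if $\|uv^\top\|_M>1/\Delta$.

Consider $j\ge1$ heavy matrices $u_iv_i^\top$ for which the $u_i$ are orthonormal and the $v_i$ are orthonormal. Averaging over independent signs gives
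$$\frac j{\Delta^2}<\mathbb E\Big\|\sum_i\pm u_iv_i^\top\Big\|_M^2\le\frac{\ell^{2/p}}4,$$
so $j<\ell/4$. In particular, fewer than $\ell/4$ diagonal units are heavy. The triangle inequality then gives the first claim.

Now take a maximal such family. Some block contains fewer than $q/4$ of its members. Within that block, the orthogonal complements of the $u_i$ and of the $v_i$ have dimension at least $q/2$. By maximality, no pair of unit vectors from these complements is heavy. The singular value decomposition and the triangle inequality give the second claim. ∎

On the intersection of $K$ with either subspace, $g$ is therefore $(\rho,c)$-stable in $\mathcal S_1$. Let $\eta$ denote the flat random point on the right side of Lemma 3.1 or Lemma 3.2. It is a sum of at most $k$ rank-one terms of size $b$ with independent signs. Hence, provided $\eta\in K$,
$$g\ge F-\varepsilon\ \text{ on }K,\qquad\mathbb Eg(\eta)\le\mathbb EF(\eta)+\varepsilon+\tfrac12\mu kb^2.\tag{8}$$

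### 6.2 The Lower Bound

**Lemma 6.2.** *Let $p=\infty$ and $\varepsilon\le1/20$, and let $\ell$ be sufficiently large. Then*
$$T\gtrsim\big(\sqrt\ell\,\log\ell/\varepsilon\big)^{2/3}\qquad\text{and}\qquad T\gtrsim\min\big\{(\ell q)^{1/3}\varepsilon^{-2/3},\ \ell^{2/5}\varepsilon^{-4/5}\big\}.$$

*Proof of Lemma 6.2.* Here $\Delta=\sqrt\ell$. Let $\tau$ be a small absolute constant. If $T>\tau\Delta/\varepsilon$, both bounds hold. So assume $T\le\tau\Delta/\varepsilon$, which by (7) gives $c\mu\varepsilon\le\tau^2$. Put $a=20\varepsilon\le1$ and $b=5\varepsilon$.

**Curvature must vary.** Let $\Gamma=c^{\lceil2a/\rho\rceil}$ and $k=\lceil16\Gamma\rceil$. If $k\le\ell/2$, then Lemma 3.1 with $j=1$, together with (8), gives
$$a/2-\varepsilon\le b+\varepsilon+\mu kb^2/2.$$
So either $k>\ell/2$ or $\mu k\varepsilon\gtrsim1$. In both cases,
$$\Gamma\gtrsim\min\{\ell,\ 1/(\mu\varepsilon)\}.\tag{9}$$

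**Large radii are costly.** Suppose $\rho\ge2a$. Then $\Gamma=c$. Since $c\mu\varepsilon\le\tau^2$, inequality (9) forces $c\gtrsim\ell$.

Let $u(t)=g(tE_{ii})$ for a coordinate from Lemma 6.1, and let $h=\min\{\rho,1\}/4$. The second difference at $-4\varepsilon,0,4\varepsilon$ shows that $u''\ge1/(4\varepsilon)$ somewhere in $[-4\varepsilon,4\varepsilon]$. The second difference at $0,h,2h$ shows that $u''\le4\varepsilon/h^2+\mu$ somewhere in $[0,2h]$. These two points are within $\rho$ of each other, so
$$\tfrac14\le\frac{4c\varepsilon^2}{h^2}+c\mu\varepsilon.$$
Therefore $h^2\lesssim c\varepsilon^2\lesssim c^2\varepsilon^2/\ell\le\tau^2$. For small $\tau$, this forces $\rho=4h\lesssim\sqrt c\,\varepsilon$. Now (7) gives
$$T\gtrsim(c\Delta/\varepsilon)^{2/3}\gtrsim\ell\,\varepsilon^{-2/3},$$
which implies both bounds. From here on, assume $\rho<2a$.

**The first bound.** We may assume $T\le(\Delta\log\ell/\varepsilon)^{2/3}$. Then (7) gives $1/(\mu\varepsilon)\ge\ell^{1/3}/\log^{4/3}\ell$. By (9), for large $\ell$,
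$$\tfrac14\log\ell\le\log\Gamma\le\frac{4a}\rho\log c.$$
So $\rho\lesssim c\varepsilon/\log\ell$, and (7) gives the first bound.

**The second bound.** Now let $k$ be the least integer with $(k-1)b^2(\rho/2)^2\ge80c^2a^4$. By (7),
$$k\asymp\frac{c^2\varepsilon^2}{\rho^2}\le\frac{\varepsilon^2T^3}\ell.$$
If $k>q/2$, this gives $T^3\gtrsim\ell q/\varepsilon^2$.

Otherwise, apply Lemma 3.2 with radius $\rho/2$ on the second subspace of Lemma 6.1. With (8), it gives $a-\varepsilon\le b+\varepsilon+\mu kb^2/2$. Hence
$$1\lesssim\mu\varepsilon\cdot k\lesssim\frac{\varepsilon^2T^2}\ell\cdot\frac{\varepsilon^2T^3}\ell,$$
so $T\gtrsim\ell^{2/5}\varepsilon^{-4/5}$. ∎

### 6.3 Matching the Bounds

*Proof of Theorem 2.* **Lower bounds.** Apply Lemma 6.2 with $q=1$ and $\ell=\lfloor D/2\rfloor$. This proves the lower bound in (a), and the one in (b) when $d\le m$.

For $m<d\le m^2$, take $q=\min\{\lfloor d/m\rfloor,\lfloor m/2\rfloor\}$, and let $\ell$ be the largest multiple of $q$ that is at most $m/2$. Then $\ell\asymp m$ and $d\lesssim\ell q\le d$. The second bound of Lemma 6.2 finishes the lower bound in (b).

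**The upper bound in (a).** Use $f_\infty$ with the parameters of Section 5, with $\lambda=0$, and with a norm of distortion $O(\sqrt D)$. Then $c=e$ and $r\gtrsim\varepsilon/(\sqrt D\log m)$.

**The upper bound in terms of $m$ in (b).** Use Lemma 4.3 with $\beta=\varepsilon/\log(n+m)$. Lemma 4.4 with $s=4$ and $\Delta=\sqrt m$ gives cost
$$O\big(m^{2/5}\varepsilon^{-4/5}\log^{3/5}(n+m)\big).$$

**The upper bound in terms of $d$ in (b).** We may assume $\dim\mathcal L=d$. Consider the spectral unit ball in the direction space of $\mathcal L$. Let $|\cdot|$ be the norm whose unit ball is the ellipsoid of least volume containing it.

By John's theorem [Joh48], $|\cdot|\le\|\cdot\|_{\mathcal S_\infty}\le\sqrt d\,|\cdot|$. The same theorem gives matrices $Y_i$ of spectral norm $1$ and weights $w_i>0$ with $\sum_iw_i=d$ and $\sum_iw_i\,Y_i\otimes Y_i=\mathrm{Id}$. With independent standard normals $\gamma_i$, the matrix $G=\sum_i\sqrt{w_i}\,\gamma_iY_i$ is thus a standard Gaussian for $|\cdot|$.

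The matrix Gaussian series bound [Tro15, Theorem 4.1.1] implies
$$\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|_{\mathcal S_\infty}\le\Big(2\log(n+m)\sum_i\|B_i\|_{\mathcal S_\infty}^2\Big)^{1/2}.$$
So for $\sigma=\varepsilon/\sqrt{2d\log(n+m)}$, the function $f(Y)=\mathbb EF(Y+\sigma G)$ is within $\varepsilon$ of $F$.

We now use [JST24, Corollary 1]. It states that the Gaussian convolution at scale $\sigma$ of a convex $L$-Lipschitz function, plus $\frac{\lambda'}2|\cdot|^2$, is $(\rho,2)$-stable for
$$\rho=\frac\sigma6\log^{-1/2}\frac{2L}{\lambda'\sigma}.$$
Take $L=\sqrt d$, $\lambda'=\varepsilon$ and $\|\cdot\|_M=|\cdot|/4$. The cost is $O(1+\rho^{-2/3})=\widetilde O(d^{1/3}\varepsilon^{-2/3})$. ∎

## 7 The Optimal Cost for Interpolating Losses

Fix $2<p<\infty$ and $\varepsilon\le1/20$.

### 7.1 The Lower Bound

**Lemma 7.1.** *Every scheme for an instance of Section 6.1 has $T\gtrsim\Delta^{2p/(3p-2)}$. If $q=\ell$, it also has $T\gtrsim\Delta^{4/5}$.*

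*Proof of Lemma 7.1.* By (7),
$$\min\{\Delta^2,1/\mu\}\ge c^2\Delta^2/T^2,\qquad\rho\ge\Delta T^{-3/2}.\tag{10}$$

**The first bound.** Choose
$$j=\lceil(2/\rho)^p\rceil,\quad a=(2j)^{-1/p},\quad L=(20c)^{1/(p-2)},\quad b=a/L,\quad k=\lceil cL^2j\rceil.$$
Then $2a\le\rho$, $ja^p=1/2$, $kb^p\le1/20$ and $kb^2\le2cj^{1-2/p}$.

If $k\le\ell/2$, the set $B$ of Lemma 3.1 lies in $K$, and that lemma applies with $\Gamma=c$. With (8), it gives
$$\tfrac14-\varepsilon\le\tfrac1{20}+\varepsilon+\tfrac12\mu kb^2,$$
so $cj^{1-2/p}\gtrsim1/\mu$. If $k>\ell/2$, then $c^{p/(p-2)}j\gtrsim\ell$, so $cj^{1-2/p}\gtrsim\Delta^2$. In either case, (10) yields
$$\frac{\Delta^2}{T^2}\lesssim j^{1-2/p}\lesssim1+\rho^{2-p}\le1+\Big(\frac{T^{3/2}}\Delta\Big)^{p-2}.$$
Thus $T\gtrsim\Delta$ or $T^{(3p-2)/2}\gtrsim\Delta^p$. Since $2p/(3p-2)\le1$, the first bound follows.

**The second bound.** Put $a=2^{-1/p}$ and $\rho'=\min\{\rho,a\}$. Let $k$ be the least positive integer for which $b=(20k)^{-1/p}$ satisfies $(k-1)b^2\rho'^2\ge80c^2a^4$. Then
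$$kb^2\asymp k^{1-2/p}\asymp c^2/\rho'^2,\qquad a^p+kb^p<1.$$

If $k\le\ell/2$, then Lemma 3.2 and (8) give $\frac12-\varepsilon\le\frac1{20}+\varepsilon+\frac12\mu kb^2$, so $c^2/\rho'^2\gtrsim1/\mu$. If $k>\ell/2$, then $c^2/\rho'^2\gtrsim\Delta^2$. In either case, (10) yields
$$T\gtrsim\Delta\rho'\gtrsim\min\{\Delta,\ \Delta^2T^{-3/2}\}.$$
This gives $T\gtrsim\Delta^{4/5}$. ∎

### 7.2 Calculus for the Schatten Objective

**Lemma 7.2.** *Let $F=\|\cdot\|_{\mathcal S_p}^p$ and $s=\min\{p,4\}$. If $Y$ and $Y+H$ have spectral norm at most $2$, then*
$$\nabla^2F(Y+H)[U]\le2\nabla^2F(Y)[U]+O_p(1)\,\|H\|_F^{s-2}\|U\|_F^2.$$

*Proof of Lemma 7.2.* Let $\phi(t)=\frac12\chi(t)|t|^p$, where $\chi$ is smooth, compactly supported, and equal to $1$ on $[-7,7]$. The Fourier transform of $\phi$ has the standard decay $|\widehat\phi(\omega)|\lesssim(1+|\omega|)^{-p-1}$. For $p=4$, it decays faster than every power, because $\phi$ is smooth. Near $Y$ and $Y\pm H$,
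$$F(Z)=\operatorname{tr}\phi(\widetilde Z)=\int\widehat\phi(\omega)\operatorname{tr}e^{i\omega\widetilde Z}\,d\omega.$$

By Duhamel's formula, a $k$th derivative of $\operatorname{tr}e^{i\omega\widetilde Z}$ is $(i\omega)^k$ times an average of traces. Each trace is of a product of unitary matrices and the $k$ dilated directions. So the derivative in directions $U,U$ is at most $2\omega^2\|U\|_F^2$ in modulus. The derivative in directions $U,U,H,H$ is at most $2\omega^4\|U\|_F^2\|H\|_F^2$. Therefore
$$\nabla^2F(Y+H)[U]+\nabla^2F(Y-H)[U]-2\nabla^2F(Y)[U]\lesssim\|U\|_F^2\int|\widehat\phi(\omega)|\,\omega^2\min\{1,\omega^2\|H\|_F^2\}\,d\omega.$$

For $p\ge4$, the integral is $O_p(\|H\|_F^2)$. For $p<4$, splitting it at $|\omega|=1/\|H\|_F$ gives $O_p(\|H\|_F^{p-2})$. Convexity lets us drop the term at $Y-H$. ∎

### 7.3 Matching the Bounds

*Proof of Theorem 3.* For the lower bounds, apply Lemma 7.1. Take $q=1$ and $\ell=\lfloor\min\{d,m\}/2\rfloor$ for $\mathcal G_p$, and $q=\ell=\lfloor m/2\rfloor$ for $\mathcal S_p$. Since $\Delta=\ell^{(p-2)/(2p)}$, we have
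$$\Delta^{\frac{2p}{3p-2}}=\ell^{\frac{p-2}{3p-2}},\qquad\Delta^{4/5}=\ell^{\frac{2(p-2)}{5p}}.$$

For the upper bounds, take $f=F$. The Hessian of $\|y\|_2^p$ lies between $p\|y\|_2^{p-2}I$ and $p(p-1)\|y\|_2^{p-2}I$. For the group loss, the triangle inequality and Hölder's inequality then give, as in [MP26],
$$\nabla^2F(Y+H)[U]\lesssim\nabla^2F(Y)[U]+\|H\|_{\mathcal G_p}^{p-2}\|U\|_{\mathcal G_p}^2.$$
Apply Lemma 4.4 with $s=p$ and distortion $O(\min\{d,m\}^{1/2-1/p})$. For the Schatten loss, apply Lemmas 7.2 and 4.4 with $s=\min\{p,4\}$ and the Frobenius norm. For fixed $\varepsilon$, both costs are $O(\Delta^{2s/(3s-2)})$, which matches the lower bounds. ∎
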